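# A speed limit for slip-driven axisymmetric microswimmers of spherical topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much speed can be gained by optimizing the shape and the slip of a microswimmer in unbounded Stokes flow when the amplitude of the tangential slip is capped. For smooth bodies of revolution of spherical topology, we prove that the swimming speed never exceeds an absolute constant times the peak slip. The best constant in this class tends to exactly 1 as the required swimming efficiency tends to infinity. If all cross-sections normal to the axis are discs, the constant $\sqrt2$ suffices at any efficiency, and no constant below 1 works at any prescribed reduced volume in $(0,1)$. Axial symmetry is essential. At every such reduced volume, we construct smooth non-axisymmetric bodies of spherical topology that swim straight and arbitrarily many times faster than their peak slip.

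**Key words.** Low-Re locomotion, shape optimization, slip velocity, maximum principles, wall shear stress

**AMS subject classifications.** 76D07, 76Z10, 49Q10, 35B50

## 1. Introduction

Ciliated cells and phoretic particles move by driving a thin layer of fluid along their surface [2, 16]. Their performance is limited both by the available power and by the slip velocity that the surface can generate. A good shape can reduce the power needed for a given speed by a large factor. This paper asks whether it can do the same for the slip.

Stone and Samuel [16] expressed the swimming velocity as a weighted surface integral of the slip. For a sphere, their formula bounds the speed by $\pi/4$ times the peak slip. Leshansky et al. [9] found the weight for prolate spheroids. There the ratio stays below 1 and tends to 1 for slender bodies, whose efficiency diverges. The slip of least power is now well understood for any given shape, with axial symmetry [7] or without it [3, 4, 14]. Vilfan [17] optimized shape and slip together, counting the dissipation in the ciliary layer.

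Liu, Zhu, Guo, Bonnet and Veerapaneni [10] studied the joint problem for dissipation in the outer fluid. They searched over bodies of revolution of spherical topology with prescribed reduced volume, and computed efficiencies of up to 5.8, against 0.5 for the sphere. Efficiency is unchanged when the slip is rescaled, so this objective leaves open how small the slip can be made at a given speed. Maximum modulus theorems for the Stokes system [8, 11] do not answer the question either, because their constants depend on the domain. We know of no earlier bound that is uniform over this class of shapes.

We prove such a bound and show that it depends on the symmetry. For smooth shapes in the class of [10], the speed is at most an absolute constant times the peak slip (Theorem 3.3). If the cross-sections are discs, the constant $\sqrt2$ suffices (Theorem 3.2), so such a body gains less than a factor 1.81 over the sphere. For increasingly efficient swimmers in the class of [10], the best constant tends to 1 (Theorem 3.4). If axial symmetry is relaxed to two mirror symmetries, the possible gain becomes infinite at every reduced volume in $(0,1)$ (Theorem 3.5).

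The upper bounds build on Miranda's observation [13] that $|\nabla g|^2-g\Delta g$ is subharmonic when $g$ is biharmonic in the plane. We find an axisymmetric substitute, which expresses the local dissipation as a divergence. For bodies with overhangs or cavities, we combine Miranda's planar result with a weighted energy estimate in the manner of Agmon [1]. Weighted identities were used for the biharmonic equation in arbitrary domains in [12]. The fast swimmers contain many narrow pores working in parallel, a principle familiar from porous electroosmotic pumps [18].

Section 2 sets up the flow problems. Section 3 states the results and proves the speed limits. Section 4 constructs the fast swimmers, and Section 5 concludes. Two auxiliary lemmas are proved in Appendix A.

## 2. Forward problem formulation

### 2.1. Geometry and notation

The swimmer is a compact body with $C^\infty$ boundary $\Gamma$ diffeomorphic to a sphere. The fluid fills its complement $\Omega$, and the unit normal $\boldsymbol n$ points into the body. The reduced volume is $\nu=6\sqrt\pi\,V/A^{3/2}$, where $V$ is the volume and $A$ the area. We write $\boldsymbol x=(x,y,z)$ and $r=\sqrt{x^2+y^2}$, and use three classes of shapes, $\mathcal A_0\subset\mathcal A\subset\mathcal M$.

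- $\mathcal A$ consists of the surfaces obtained by rotating a simple arc $\gamma$ about the $z$-axis, where $\gamma$ meets the axis only at its endpoints (the poles). These are the smooth shapes of [10]. Cavities, folds and thin necks are allowed.
- $\mathcal A_0$ consists of those members of $\mathcal A$ whose nonempty solid sections $z=\text{const}$ are discs centered on the axis, possibly reduced to a point. It includes the convex members of $\mathcal A$, as well as spindles and peanuts of the form $r\le\rho(z)$.
- $\mathcal M$ consists of the surfaces invariant under $x\mapsto-x$ and $y\mapsto-y$.

Let $h$ be harmonic in $\Omega$, with $h=0$ on $\Gamma$ and $h\to1$ at infinity. The capacity is
$$\operatorname{Cap}=\int_\Omega|\nabla h|^2\,dV=\int_\Gamma|\nabla h|\,dS .$$

### 2.2. Swimming and towing flows

We set the viscosity to 1. A *slip* is a smooth tangential field $\boldsymbol u^S$ on $\Gamma$. We take it axisymmetric without swirl when working in $\mathcal A$, and symmetric under both reflections when working in $\mathcal M$. The swimming flow solves
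$$-\Delta\boldsymbol u+\nabla p=\boldsymbol 0,\quad \nabla\cdot\boldsymbol u=0\ \text{ in }\Omega,\qquad \boldsymbol u=U\boldsymbol e_z+\boldsymbol u^S\ \text{ on }\Gamma,\qquad \boldsymbol u\to\boldsymbol 0\ \text{ at infinity}.\tag{2.1}$$
Let $\boldsymbol D[\boldsymbol u]$ be the strain rate and $\boldsymbol f=(-p\boldsymbol I+2\boldsymbol D[\boldsymbol u])\boldsymbol n$ the traction. The velocity $U$ is fixed by requiring that $F=\int_\Gamma\boldsymbol f\cdot\boldsymbol e_z\,dS$ vanish. The transverse force and the torque vanish by symmetry, so the body swims straight without rotating.

The *towing flow* $\hat{\boldsymbol u}$ solves (2.1) with $U=1$ and $\boldsymbol u^S=\boldsymbol 0$. Its traction is $\hat{\boldsymbol f}$, with tangential part $\hat{\boldsymbol f}_\tau$, and its net force is the drag $F_0$. With $a(\boldsymbol u,\boldsymbol w)=2\int_\Omega\boldsymbol D[\boldsymbol u]:\boldsymbol D[\boldsymbol w]\,dV$, the power loss and the efficiency of [10] are
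$$J_W=a(\boldsymbol u,\boldsymbol u),\qquad J_E=F_0U^2/J_W .$$
The reciprocal theorem [16], [10, (2.10)] gives
$$F_0\,U=-\int_\Gamma\hat{\boldsymbol f}_\tau\cdot\boldsymbol u^S\,dS.\tag{2.2}$$

### 2.3. A scalar formulation

We divide the stream function by $r^2$, as in generalized axially symmetric potential theory [15]. Throughout, $\Delta$ is the Laplacian of $\mathbb R^3$.

**Lemma 2.1.** *Let $\Gamma\in\mathcal A$, let $\boldsymbol u$ solve (2.1) with net force $F$, and set $\boldsymbol w=U\boldsymbol e_z-\boldsymbol u$. There is an axisymmetric $m\in C^\infty(\overline\Omega)$ with*
$$w_z=m+\tfrac r2\,\partial_rm,\qquad w_r=-\tfrac r2\,\partial_zm,\tag{2.3}$$
*such that*

(a) *$m=0$ and $r|\nabla m|=2|\boldsymbol u^S|$ on $\Gamma$;*

(b) *$\Delta(r^2\Delta m)=4\Delta m$ in $\Omega$;*

(c) *$m=U-F/(4\pi|\boldsymbol x|)+O(|\boldsymbol x|^{-2})$, and this expansion may be differentiated.*

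*The function $\hat m$ of the towing flow also satisfies $\nabla\hat m=\boldsymbol 0$ and $|\hat{\boldsymbol f}_\tau|=\frac r2|\Delta\hat m|$ on $\Gamma$.*

*Proof.* Let $r^2m/2$ be the Stokes stream function of $\boldsymbol w$, which gives (2.3). The arc $\gamma$ and the two exterior half-axes form one connected streamline. We take the stream function to vanish there, and (a) follows. Near the exterior axis, $m=2\int_0^1w_z(sx,sy,z)\,s\,ds$ is smooth. Near a pole, $m$ is obtained by integrating the smooth function $-2w_r/r$ in $z$ from $\Gamma$.

The vorticity of $\boldsymbol w$ is $-\frac r2\Delta_5m$, where $\Delta_5=\Delta+\frac2r\partial_r$, and the vorticity equation reads $\Delta_5^2m=0$. Since $\Delta_5(r^{-1}\partial_rm)=r^{-1}\partial_r\Delta m$, we have
$$r^2\Delta_5^2m=r^2\Delta^2m+4r\,\partial_r\Delta m=\Delta(r^2\Delta m)-4\Delta m,$$
which is (b).

At infinity, $\boldsymbol u$ is a Stokeslet of strength $F$ plus a remainder whose $k$th derivatives are $O(|\boldsymbol x|^{-2-k})$ [5, Sec. V.3]. The Stokeslet has stream function $Fr^2/(8\pi|\boldsymbol x|)$, which gives (c). Finally, on a no-slip wall the shear stress and the vorticity have the same modulus. ∎

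By (b), the function $\hat q=\hat m-\frac14r^2\Delta\hat m$ is harmonic. By (c), its flux at infinity is $F_0$. Integrating $\varphi\Delta\hat q=0$ by parts twice gives
$$\mathcal B(\hat m,\varphi)=F_0,\qquad \mathcal B(m,\varphi):=\int_\Omega\Big(\nabla m\cdot\nabla\varphi+\tfrac14r^2\Delta m\,\Delta\varphi\Big)dV.\tag{2.4}$$
This holds for every smooth $\varphi$ that vanishes with its gradient on $\Gamma$ and satisfies $\nabla^k(\varphi-1)=O(|\boldsymbol x|^{-1-k})$ for $k\le2$. Smoothness at the poles is not needed if $\nabla\varphi$ and $r\Delta\varphi$ are bounded, as one sees by removing small balls around them.

## 3. Optimization problem and speed limits

### 3.1. Problem and main results

As in [10], we first optimize the slip for a fixed shape. Define the *speed gain*
$$\Phi(\Gamma)=\sup_{\boldsymbol u^S\neq\boldsymbol 0}\frac{|U|}{\|\boldsymbol u^S\|_\infty}.$$

**Lemma 3.1.** *We have $\Phi(\Gamma)=F_0^{-1}\int_\Gamma|\hat{\boldsymbol f}_\tau|\,dS$.*

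*Proof.* The upper bound follows from (2.2). The slips $-\hat{\boldsymbol f}_\tau/(|\hat{\boldsymbol f}_\tau|^2+t)^{1/2}$ have the required symmetry and approach it as $t\downarrow0$. ∎

The shape problem is therefore to maximize the total absolute wall shear of a towed body relative to its drag.

**Theorem 3.2.** *For every $\Gamma\in\mathcal A_0$ and every slip,*
$$U^2\le\frac{2}{\operatorname{Cap}}\int_\Gamma|\boldsymbol u^S|^2\,|\nabla h|\,dS .$$
*In particular, $\Phi(\Gamma)\le\sqrt2$.*

**Theorem 3.3.** *There is an absolute constant $C_1$ such that $\Phi(\Gamma)\le C_1$ for every $\Gamma\in\mathcal A$.*

**Theorem 3.4.** *There is an absolute constant $C_2$ such that, for every $\Gamma\in\mathcal A$ and every slip with $U\ne0$,*
$$\|\boldsymbol u^S\|_\infty\ge\big(1-C_2J_E^{-1/2}\big)\,|U| .$$
*The supremum of $|U|/\|\boldsymbol u^S\|_\infty$ over all such swimmers with $J_E\ge E$ tends to 1 as $E\to\infty$.*

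Thus a swimmer in $\mathcal A$ whose slip stays below $(1-s)|U|$, with $0<s<1$, has efficiency at most $C_2^2/s^2$.

**Theorem 3.5.** *For every $\nu_0\in(0,1)$,*
$$\sup\{\Phi(\Gamma):\Gamma\in\mathcal A_0,\ \nu(\Gamma)=\nu_0\}\ge1,\qquad \sup\{\Phi(\Gamma):\Gamma\in\mathcal M,\ \nu(\Gamma)=\nu_0\}=\infty .$$

Theorem 3.5 is proved in Section 4. In the rest of this section, $C$ denotes absolute constants.

### 3.2. Proof of Theorem 3.2

The proof has three steps.

*1. The dissipation as a divergence.* Let $m$ belong to the swimming flow, and set
$$P=r^2|\nabla m|^2-r^2m\,\Delta m+2m^2 .$$
We claim that
$$\nabla\cdot\big(\nabla P+2r|\nabla m|^2\boldsymbol e_r\big)=8\,\boldsymbol D[\boldsymbol u]:\boldsymbol D[\boldsymbol u].\tag{3.1}$$

Put $X=r\partial_r$ and $Y=r\partial_z$. Then $XY=YX+Y$, and $L:=X^2+Y^2$ equals $r^2\Delta$ on axisymmetric functions. Write
$$\xi=Xm,\qquad\eta=Ym,\qquad\lambda=X\xi+Y\eta,\qquad\sigma=X\xi-Y\eta,\qquad\beta=X\eta .$$
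Then $Y\xi=\beta-\eta$ and $P=\xi^2+\eta^2-m\lambda+2m^2$. Lemma 2.1(b) says that $L\lambda=4\lambda$. The commutation rule gives
$$L\xi=X\lambda-2Y\eta,\qquad L\eta=Y\lambda+2\beta-\eta .$$
Consequently,
$$\begin{aligned}
L(\xi^2+\eta^2)&=\lambda^2+\sigma^2+4\beta^2+2(\xi X\lambda+\eta Y\lambda)-4\xi\,Y\eta,\\
L(m\lambda)&=\lambda^2+2(\xi X\lambda+\eta Y\lambda)+4m\lambda,\\
L(2m^2)&=4m\lambda+4\xi^2+4\eta^2 .
\end{aligned}$$
Combining these with $2X(\xi^2+\eta^2)=4\xi X\xi+4\eta\beta$ yields
$$LP+2X(\xi^2+\eta^2)=(\sigma+2\xi)^2+4(\beta^2+\beta\eta+\eta^2).\tag{3.2}$$

By (2.3), the radial, azimuthal and axial diagonal entries of $r\boldsymbol D[\boldsymbol w]$ are $-\beta/2$, $-\eta/2$ and $(\beta+\eta)/2$. Its $rz$ entry is $(\sigma+2\xi)/4$. The right side of (3.2) is therefore $8r^2\boldsymbol D[\boldsymbol u]:\boldsymbol D[\boldsymbol u]$. Dividing by $r^2$ proves (3.1) off the axis. Both sides are smooth, so it holds everywhere.

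*2. Integration against $h$.* On $\Gamma$ we have $P=4|\boldsymbol u^S|^2$. Because the swimmer is force-free, Lemma 2.1(c) shows that $P\to2U^2$ and that the vector field in (3.1) is $O(|\boldsymbol x|^{-3})$. Multiplying (3.1) by $h$ and integrating by parts thus produces no boundary term. Since $h$ is harmonic,
$$\int_\Omega\nabla h\cdot\nabla P\,dV=2U^2\operatorname{Cap}-4\int_\Gamma|\boldsymbol u^S|^2|\nabla h|\,dS .$$
We obtain, for every $\Gamma\in\mathcal A$,
$$\int_\Gamma|\boldsymbol u^S|^2|\nabla h|\,dS-\frac{U^2}{2}\operatorname{Cap}
=2\int_\Omega h\,\boldsymbol D[\boldsymbol u]:\boldsymbol D[\boldsymbol u]\,dV+\frac12\int_\Omega r\,\partial_rh\,|\nabla m|^2\,dV.\tag{3.3}$$

*3. The sign of $\partial_rh$.* If $\Gamma\in\mathcal A_0$, the outward normal of the body has a nonnegative radial component, so $\partial_rh\ge0$ on $\Gamma$. The harmonic function $\partial_xh=(x/r)\partial_rh$ is then nonnegative on the boundary of $\Omega\cap\{x>0\}$ and tends to zero at infinity. By the maximum principle, $\partial_rh\ge0$ in $\Omega$. The right side of (3.3) is nonnegative, which proves the theorem. ∎

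### 3.3. Proof of Theorem 3.3

Inside a cavity, $\partial_rh$ can be negative, so we estimate the wall shear of the towing flow directly. We need two lemmas. The first is a dual form of Miranda's inequality. We write $\Delta_2$ for the planar Laplacian, and norm $H^{-1}(G)$ by duality with $\|\nabla g\|_{L^2}$ on $H_0^1(G)$.

**Lemma 3.6.** *Let $G\subset\mathbb R^2$ be a bounded smooth open set, and let $w\in C^\infty(\overline G)$ vanish with its gradient on $\partial G$. Then*
$$\int_{\partial G}|\Delta_2w|\,ds\le(|G|/2)^{1/2}\,\|\Delta_2^2w\|_{H^{-1}(G)} .$$

*Proof.* Take a smooth function $b$ on $\partial G$ with $|b|\le1$. Let $g$ be biharmonic in $G$, with value $0$ and outward normal derivative $b$ on $\partial G$. As in [13],
$$\Delta_2\big(|\nabla g|^2-g\Delta_2g\big)=2|\nabla^2g|^2-(\Delta_2g)^2\ge0 .$$
Hence $|\nabla g|^2-g\Delta_2g\le1$ in $G$, and integration gives $2\int_G|\nabla g|^2\le|G|$. Green's formula gives $\int_{\partial G}b\,\Delta_2w\,ds=-\int_Gg\,\Delta_2^2w$. Taking the supremum over $b$ finishes the proof. ∎

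**Lemma 3.7.** *There is an absolute $\varepsilon_0\in(0,1]$ such that every positive $v\in C^\infty(\mathbb R^3)$ with $0\le r^2\Delta v\le\varepsilon_0v$ satisfies $r|\nabla v|\le v$.*

Lemma 3.7 is proved in Appendix A. The proof of the theorem has five steps.

*1. A covering of the generating arc.* To each point $(r_*,z_*)$ of $\gamma$ other than a pole, assign the open meridional disc $B$ with that center and radius $r_*/16$. Let $tB$ denote its concentric dilate by $t$. Choose a maximal family $\{B_j\}$, with centers $(r_j,z_j)$, such that the discs $\frac14B_j$ are disjoint.

By maximality, the $B_j$ cover $\gamma$ minus the poles. Discs $4B_j$ that meet have comparable radii. Comparing areas then shows that the $4B_j$ have overlap at most $C$ and accumulate only at the poles.

We identify each disc with the solid torus that it generates. Fix axisymmetric cutoffs $0\le\zeta_j\le1$, supported in $4B_j$ and equal to 1 on $3B_j$, with $|\nabla^k\zeta_j|\le Cr_j^{-k}$ for $k\le2$.

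The arc $\gamma$ connects $(r_j,z_j)$ to the axis, so it meets every circle in $4B_j$ centered at that point. The one-dimensional Poincaré inequality on these circles gives
$$\int_{4B_j}\frac{\varphi^2}{r^2}\,dV\le C\int_{4B_j}|\nabla\varphi|^2\,dV\tag{3.4}$$
for every axisymmetric Lipschitz function $\varphi$ vanishing on $\Gamma$. Here and below, functions on $\Omega$ that vanish on $\Gamma$ are extended by zero into the body.

*2. A local bound on the wall shear.* Define $N_j\ge0$ by
$$r_jN_j^2=\int_{3B_j}\Big(\frac{\hat m^2}{r^2}+|\nabla\hat m|^2+r^2(\Delta\hat m)^2\Big)dV .$$
We claim that
$$\int_{\Gamma\cap B_j}|\hat{\boldsymbol f}_\tau|\,dS\le C\,r_jN_j .\tag{3.5}$$

By scaling, assume $r_j=1$, and work in the meridional plane. The zero extension of $\hat m$ lies in $H^2(3B_j)$. The interior estimate for $\Delta_2$ therefore gives $\|\hat m\|_{H^2(2B_j)}\le CN_j$.

Choose a smooth open set $G$ with $\Omega\cap2B_j\subset G\subset\Omega\cap3B_j$. It can be obtained by cutting along an intermediate circle transversal to $\gamma$ and rounding the corners. Let $\chi\in C_c^\infty(2B_j)$ be a fixed cutoff equal to 1 on $B_j$. Then $w=\chi\hat m$ vanishes with its gradient on $\partial G$.

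The equation in Lemma 2.1(b) has principal part $r^2\Delta_2^2$. Hence, in $G$,
$$\Delta_2^2w=\sum_{|\alpha|\le3}c_\alpha\,\partial^\alpha\hat m,$$
with coefficients $c_\alpha\in C_c^\infty(2B_j)$ independent of $\Gamma$. It follows that $\|\Delta_2^2w\|_{H^{-1}(G)}\le CN_j$. On $\gamma\cap B_j$ we have $|\hat{\boldsymbol f}_\tau|=\frac r2|\Delta_2w|$, so Lemma 3.6 proves (3.5).

*3. A slowly varying weight.* Fix a finite set $\mathcal J$ of indices, and put $W=\sum_{j\in\mathcal J}\zeta_j\le C$. Let $\varepsilon>0$ be a small absolute constant, chosen below, with $\varepsilon W\le\varepsilon_0$. Solve
$$\Delta v=\varepsilon Wr^{-2}v\ \text{ in }\mathbb R^3,\qquad v\to1\ \text{ at infinity}.$$
The potential is smooth, nonnegative and compactly supported. The Lax–Milgram theorem and the maximum principle thus give a unique solution, which is smooth, positive and axisymmetric.

By Lemma 3.7, $r|\nabla v|\le v$. In particular, $v$ is comparable on $4B_j$ to its value $v_j$ at the center. The flux of $v$ at infinity is
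$$\kappa=\varepsilon\int_{\mathbb R^3}Wr^{-2}v\,dV\ \ge\ \frac{\varepsilon}{C}\sum_{j\in\mathcal J}r_jv_j .\tag{3.6}$$

*4. The weighted energy estimate.* Use $\varphi=\hat m/v$ in (2.4), and abbreviate
$$\varphi_0=|\varphi|/r,\qquad\varphi_1=|\nabla\varphi|,\qquad\varphi_2=r|\Delta\varphi| .$$
We have $\nabla\hat m\cdot\nabla\varphi=v\varphi_1^2+\frac12\nabla v\cdot\nabla(\varphi^2)$. Integrating the last term by parts gives
$$\int_\Omega\nabla\hat m\cdot\nabla\varphi\,dV=\frac\kappa2+\int_\Omega v\Big(\varphi_1^2-\frac\varepsilon2W\varphi_0^2\Big)dV .$$
Expanding $\Delta(v\varphi)$ and using $r|\nabla v|\le v$ gives
$$\tfrac14r^2\Delta\hat m\,\Delta\varphi\ \ge\ \tfrac v4\big(\varphi_2^2-2\varphi_1\varphi_2-\varepsilon W\varphi_0\varphi_2\big)\ \ge\ v\big(\tfrac1{16}\varphi_2^2-\tfrac12\varphi_1^2-\tfrac14\varepsilon^2W^2\varphi_0^2\big).$$
Since $\varepsilon W\le1$, we obtain
$$F_0\ge\frac\kappa2+\int_\Omega v\Big(\frac12\varphi_1^2+\frac1{16}\varphi_2^2-\varepsilon W\varphi_0^2\Big)dV .$$

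Multiply (3.4) by $v_j$ and sum over $\mathcal J$. The bounded overlap gives $\int vW\varphi_0^2\le C\int v\varphi_1^2$, with $C$ independent of $\varepsilon$. We now fix $\varepsilon$ so that also $C\varepsilon\le\frac14$, and conclude that
$$\kappa+\int_\Omega v\big(W\varphi_0^2+\varphi_1^2+\varphi_2^2\big)\,dV\le CF_0 .\tag{3.7}$$

*5. Summation.* For $j\in\mathcal J$ we have $W\ge1$ on $3B_j$. Each of $|\hat m|/r$, $|\nabla\hat m|$ and $r|\Delta\hat m|$ is at most $Cv(\varphi_0+\varphi_1+\varphi_2)$. Thus (3.6) and (3.7) give
$$\sum_{j\in\mathcal J}r_jv_j\le CF_0,\qquad\sum_{j\in\mathcal J}\frac{r_jN_j^2}{v_j}\le CF_0 .$$
By the Cauchy–Schwarz inequality, $\sum_{j\in\mathcal J}r_jN_j\le CF_0$. The constant does not depend on $\mathcal J$, so (3.5) yields $\int_\Gamma|\hat{\boldsymbol f}_\tau|\,dS\le CF_0$. Lemma 3.1 completes the proof. ∎

### 3.4. Proof of Theorem 3.4

*1. The power needed to outrun the slip.* We may assume that $U>0$ and $c:=U-\|\boldsymbol u^S\|_\infty>0$. The function $\theta=\min(u_z,c)$ equals $c$ on $\Gamma$ and decays at infinity. Hence $\|\nabla\theta\|_{L^2}^2\ge c^2\operatorname{Cap}$.

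The field $\partial_z\boldsymbol u$ is divergence-free and is $O(|\boldsymbol x|^{-3})$, so $\int_\Omega\partial_z\boldsymbol u\cdot\nabla(\theta-c)\,dV=0$. It follows that
$$\int_\Omega|\nabla\theta|^2\,dV=\int_\Omega(\nabla u_z+\partial_z\boldsymbol u)\cdot\nabla\theta\,dV=2\int_\Omega(\boldsymbol D[\boldsymbol u]\boldsymbol e_z)\cdot\nabla\theta\,dV .$$
A symmetric traceless matrix satisfies $|\boldsymbol D\boldsymbol e_z|^2\le\frac23\boldsymbol D:\boldsymbol D$. Therefore $\|\nabla\theta\|^2_{L^2}\le\frac43J_W$, and
$$J_W\ge\tfrac34\,c^2\operatorname{Cap}.\tag{3.8}$$

*2. Drag and capacity.* Let $\varphi=h\prod_j(1-\zeta_j)$, where the product runs over the whole covering of Section 3.3. This function vanishes near $\Gamma$ minus the poles. Since $h$ is Lipschitz, $h=O(r_j)$ on $4B_j$, so $\nabla\varphi$ and $r\Delta\varphi$ are bounded.

By (2.4), $\mathcal B(\hat m,\varphi)=\mathcal B(\hat m,\hat m)=F_0$. The Cauchy–Schwarz inequality then gives $F_0\le\mathcal B(\varphi,\varphi)$. Using $\Delta h=0$ and (3.4), we find
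$$F_0\le C\int_\Omega|\nabla h|^2\,dV+C\sum_j\int_{4B_j}\frac{h^2}{r^2}\,dV\le C\operatorname{Cap}.$$
With (3.8), this gives $J_E\le CU^2/c^2$, which is the stated inequality.

*3. Sharpness.* The inequality shows that the limiting supremum is at most 1. The prolate spheroids of [9, (10), (11), (16)] have $|U|/\|\boldsymbol u^S\|_\infty\to1$ and $J_E\to\infty$ as their aspect ratio diverges. The limit therefore equals 1. ∎

## 4. Swimmers that outrun their slip

By Lemma 3.1, we need a body whose total wall shear under towing greatly exceeds its drag. We let the pressure difference between the two poles of a ball act across a folded porous membrane inside it. The total shear in the pores then grows with the area of the membrane, while the drag stays at most that of the ball.

In this section, a *body* $K$ is the closure of a bounded Lipschitz open set, with connected complement. Let $\mathcal W(K)$ be the set of divergence-free fields $\boldsymbol w\in L^6(\mathbb R^3)$ with $\nabla\boldsymbol w\in L^2$ and $\boldsymbol w=\boldsymbol e_z$ a.e. on $K$. For divergence-free fields on $\mathbb R^3$ we have $2\|\boldsymbol D[\boldsymbol w]\|_{L^2}^2=\|\nabla\boldsymbol w\|_{L^2}^2$. The towing flow, extended by $\boldsymbol e_z$, is thus the unique minimizer in
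$$F_0(K)=\min_{\boldsymbol w\in\mathcal W(K)}\|\nabla\boldsymbol w\|_{L^2}^2 .\tag{4.1}$$
For a compact subset $\Sigma$ of the smooth part of $\partial K$, put $T_\Sigma(K)=\int_\Sigma|\hat{\boldsymbol f}_\tau|\,dS$.

### 4.1. A ball with an internal pump

**Proposition 4.1.** *For every $N>0$ there are a body $K$ with connected interior, contained in the closed unit ball, and a set $\Sigma$ as above, such that $T_\Sigma(K)>NF_0(K)$.*

*Proof.* There are four steps.

*1. Geometry.* Fix $n\ge1$ and disjoint closed intervals $I_0<I_1<\dots<I_n$ of positive length in $(-\frac12,\frac12)$. In the $(x,z)$-plane, define two interlocking combs,
$$\begin{aligned}
H_+&=\big([-\tfrac12,\tfrac12]\times[\tfrac25,\tfrac12]\big)\cup\bigcup_{k\text{ even}}I_k\times[-\tfrac3{10},\tfrac12],\\
H_-&=\big([-\tfrac12,\tfrac12]\times[-\tfrac12,-\tfrac25]\big)\cup\bigcup_{k\text{ odd}}I_k\times[-\tfrac12,\tfrac3{10}].
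\end{aligned}$$
The *chambers* $G_\pm$ are the interiors of $\{(x,z)\in H_\pm,\ |y|\le\frac12\}$. They are connected Lipschitz domains with disjoint closures, inside the unit ball $B$.

Let $d$ be small, with $1/d$ an even integer, and put $\delta=d^3$. Below, $C$ may depend on the chambers but not on $d$. The two *ducts* are the components of $B\cap\{r<d,\ |z|\ge\frac12\}$. They open to the exterior through caps $S_\pm\subset\partial B$.

Tile the square $|y|,|z|\le\frac14$ by squares of side $4\delta$. Through the center of each tile, and across each of the $n$ gaps between consecutive $I_k$, drill a cylindrical *pore* of radius $\delta$ parallel to $\boldsymbol e_x$. Every pore joins $G_-$ to $G_+$. Their total cross-section is
$$Q=n\pi/64 .$$
Let $K$ be the closure of what remains of $B$ after the chambers, ducts and pores are removed. It is a body with connected interior, and $F_0(K)\le F_0(B)=6\pi$ by (4.1).

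*2. The towing flow is close to that of the ball.* Let $\hat{\boldsymbol u}_B$ be the towing flow of $B$, extended by $\boldsymbol e_z$. Its traction is the constant $\frac32\boldsymbol e_z$. Hence
$$a(\hat{\boldsymbol u}_B,\boldsymbol g)=\frac32\int_{\partial B}g_z\,dS\tag{4.2}$$
for every decaying divergence-free field $\boldsymbol g$ of finite energy.

The difference $\boldsymbol w=\hat{\boldsymbol u}-\hat{\boldsymbol u}_B$ vanishes on $K$, so $a(\hat{\boldsymbol u},\boldsymbol w)=0$ by minimality. Its upward fluxes through $S_+$ and $S_-$ have a common value $q$, which is also its total flux through the pores. On $S_\pm$, the upward normal differs from $\boldsymbol e_z$ by $O(d)$. Therefore
$$\|\nabla\boldsymbol w\|_{L^2}^2=-\frac32\int_{S_+\cup S_-}w_z\,dS\le3|q|+Cd\int_{S_+\cup S_-}|\boldsymbol w|\,dS .$$

Averaging the flux along each pore and applying the Poincaré inequality on its cross-sections gives
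$$|q|\le C\|\boldsymbol w\|_{L^2(\text{pores})}\le C\delta\,\|\nabla\boldsymbol w\|_{L^2}.$$
The field $\boldsymbol w$ vanishes on a fixed fraction of the ball of radius $3d$ about each pole. The scaled Poincaré and trace inequalities then give $\int_{S_\pm}|\boldsymbol w|\,dS\le Cd^{3/2}\|\nabla\boldsymbol w\|_{L^2}$. Hence
$$\|\nabla\boldsymbol w\|_{L^2}\le C(\delta+d^{5/2})\le Cd^{5/2}.\tag{4.3}$$

*3. A test flow with slip at most 1.* Fix a smooth radial function $k\ge0$ on $\mathbb R^2$, supported in the disc of radius $\frac12$, with integral $\pi$. In a pore, let $s\in[0,\ell]$ be the axial coordinate, oriented from $G_-$ to $G_+$, and let $\varrho$ be the distance to the pore axis. Choose $\zeta\in C_c^\infty(0,\ell)$ with $0\le\zeta\le1$, $\zeta=1$ on $[\delta,\ell-\delta]$, and $|\zeta^{(i)}|\le C\delta^{-i}$ for $i\le2$. Define $\boldsymbol g_0$ in the pore by
$$g_{0,s}=\zeta(s)+\big(1-\zeta(s)\big)k(\varrho/\delta),\qquad g_{0,\varrho}=-\frac{\zeta'(s)}{\varrho}\int_0^\varrho\big(1-k(t/\delta)\big)\,t\,dt .$$
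This field is divergence-free, carries flux $\pi\delta^2$, and equals $\zeta\boldsymbol e_s$ on the pore wall. Continue it a distance $\delta$ into each chamber as $k(\varrho/\delta)\boldsymbol e_s$ times a cutoff in $s$.

In the ducts, set $\boldsymbol g_0=Q(\pi d^2)^{-1}k(r/d)\boldsymbol e_z$ for $\frac12\le|z|\le1$, and cut it off over a distance $d$ beyond both ends. Elsewhere in the fluid, set $\boldsymbol g_0=\boldsymbol 0$.

There are $O(\delta^{-2})$ pores. For each of them, $\nabla\boldsymbol g_0$ is $O(\delta^{-1})$ and is supported in a volume $O(\delta^3)$. For the ducts, it is $O(d^{-3})$ on a volume $O(d^2)$. Thus
$$\|\nabla\boldsymbol g_0\|_{L^2}^2\le C(\delta^{-1}+d^{-4})\le Cd^{-4}.$$

The divergence of $\boldsymbol g_0$ is confined to $G_+$, $G_-$ and the shell $1<|\boldsymbol x|<2$. It has mean zero in each, because a flux $Q$ enters and a flux $Q$ leaves. By Bogovskii's theorem, the divergence on a bounded connected Lipschitz domain has a bounded right inverse from mean-zero $L^2$ functions to $H_0^1$ fields [5, Sec. III.3]. We apply it in these three domains, which do not depend on $d$, and subtract the corrections.

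The result is a divergence-free field $\boldsymbol g$ of bounded support, with
$$\|\nabla\boldsymbol g\|_{L^2}\le Cd^{-2}.\tag{4.4}$$
Its trace on $\partial K$ is tangential, has modulus at most 1, and is supported in a compact subset $\Sigma$ of the open pore walls. On $S_\pm$ it equals $\boldsymbol g_0$, so $\int_{S_\pm}g_z\,dS\ge Q$.

*4. Conclusion.* Integration by parts and (4.2)–(4.4) give
$$T_\Sigma(K)\ge\int_\Sigma\hat{\boldsymbol f}\cdot\boldsymbol g\,dS=a(\hat{\boldsymbol u}_B,\boldsymbol g)+a(\boldsymbol w,\boldsymbol g)\ge3Q-Cd^{1/2}.$$
Since $F_0(K)\le6\pi$ and $3Q/(6\pi)=n/128$, it suffices to take $n>128N$ and then $d$ small. ∎

### 4.2. Proof of Theorem 3.5

It remains to impose smoothness, topology, symmetry and reduced volume. We use the following stability lemma, proved in Appendix A.

**Lemma 4.2.** *Let $K_i$ be bodies that coincide with a body $K$ in a fixed neighborhood of $\Sigma$. Then $F_0(K_i)\to F_0(K)$ and $T_\Sigma(K_i)\to T_\Sigma(K)$ in either of the following cases:*

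(a) *$K_i\subset K$ and $|K\setminus K_i|\to0$;*

(b) *$K\subset K_i\subset\{\operatorname{dist}(\cdot,K\cup\Lambda)<1/i\}$, where $\Lambda$ is a finite union of segments.*

*Moreover:*

(c) *If finitely many bodies, each with its own set $\Sigma$, are translated so that their mutual distances diverge, then $F_0$ and $T_\Sigma$ of the union tend to the sums of the individual values.*

*1. A smooth unit.* Given $N$, take $K$ from Proposition 4.1. We may replace $\Sigma$ by finitely many disjoint closed smooth discs in the pore walls while keeping $T_\Sigma>NF_0$.

Under each disc, choose a thin smooth topological ball in $K$ that coincides with $K$ near the disc. Take these pieces pairwise disjoint. By Vitali's covering theorem, finitely many further disjoint round balls fill all but an arbitrarily small part of the remaining volume. The interior of $K$ stays connected when all these pieces are removed. We can therefore join them by thin disjoint tubes inside $K$, following a tree, and smooth the junctions.

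The result is a smooth body $K'\subset K$ diffeomorphic to a ball. By Lemma 4.2(a), we can arrange that
$$T_\Sigma(K')>NF_0(K').\tag{4.5}$$

For the statement about $\mathcal A_0$, take instead $N<1$, and let $K'$ be a slender prolate spheroid. Its speed gain tends to 1 with the aspect ratio [9]. Hence (4.5) holds when $\Sigma$ is its surface minus two small polar caps.

*2. Many small units and one large passive ball.* Both $F_0$ and $T_\Sigma$ scale linearly with size, and both are invariant under the two reflections. Take $M$ copies of $K'$ or its mirror images, scaled by $M^{-2/3}$, together with the unit ball centered at the origin. When these pieces are moved far apart, Lemma 4.2(c) shows that the ratio $T_\Sigma/F_0$ of the union tends to
$$\frac{M^{1/3}\,T_\Sigma(K')}{M^{1/3}F_0(K')+6\pi}.$$
This exceeds $N$ for large $M$. The copies have total area $O(M^{-1/3})$, so for large $M$ the reduced volume of the union also exceeds $\nu_0$.

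For $\mathcal M$, let $M$ be a multiple of 4. Place $M/4$ copies in the quadrant $x,y>0$, and join each to the central ball by a polygonal arc in that quadrant. Choose the arcs disjoint, meeting the bodies only at their endpoints, and avoiding the copies of $\Sigma$ and the band $|z|\le\frac12$ of the central sphere. Reflect this arrangement into the other three quadrants.

For $\mathcal A_0$, place the spheroids on the axis and join consecutive bodies by axial segments.

In both cases, thicken the arcs and smooth the junctions, respecting the symmetry and, in the second case, the disc sections. The added area can be made arbitrarily small. By Lemma 4.2(b), we obtain a member of the required class with $T_\Sigma>NF_0$ and $\nu>\nu_0$.

*3. The exact reduced volume.* On the band $|z|<\frac12$ of the central ball, replace the radius $\sqrt{1-z^2}$ by $\sqrt{1-z^2}-tb(z)$, where $0\le t\le1$ and $0\le b\in C_c^\infty(-\frac12,\frac12)$. We can take $b$ arbitrarily small in supremum norm, yet with total variation so large that $\nu<\nu_0$ at $t=1$. Some intermediate $t$ then gives $\nu=\nu_0$.

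By Lemma 4.2(a), the inequality $T_\Sigma>NF_0$ survives if $\|b\|_\infty$ is small enough. Lemma 3.1 gives $\Phi>N$, which proves the theorem. ∎

## 5. Conclusions

Among the smooth shapes considered in [10], optimization can improve the speed per unit peak slip by only a bounded factor. For bodies with disc sections, the supremum of the speed gain lies in $[1,\sqrt2]$ at every reduced volume in $(0,1)$, against $\pi/4$ for the sphere. Without axial symmetry the supremum is infinite, even with the same topology and reduced volume. Those examples have fine internal channels, and we place no bound on their diameter.

We have not determined the best constant without an efficiency requirement, and the constants $C_1$ and $C_2$ are not explicit. We know of no shape in $\mathcal A$ with $\Phi>1$, and conjecture that none exists.

## References

1. S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.
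2. J. L. Anderson, Colloid transport by interfacial forces, *Annu. Rev. Fluid Mech.* 21 (1989), 61–99.
3. M. Bonnet, K. Das, S. Veerapaneni and H. Zhu, Slip optimization on arbitrary 3D microswimmers: a reduced-dimension and boundary-integral framework, arXiv:2604.07310.
4. K. Das, H. Zhu, M. Bonnet and S. Veerapaneni, Squirmers with arbitrary shape and slip: modeling, simulation, and optimization, arXiv:2602.19336.
5. G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, 2011.
6. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
7. H. Guo, H. Zhu, R. Liu, M. Bonnet and S. Veerapaneni, Optimal slip velocities of micro-swimmers with arbitrary axisymmetric shapes, *J. Fluid Mech.* 910 (2021), A26.
8. W. Kratz, An extremal problem related to the maximum modulus theorem for Stokes functions, *Z. Anal. Anwend.* 17 (1998), 599–613.
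9. A. M. Leshansky, O. Kenneth, O. Gat and J. E. Avron, A frictionless microswimmer, *New J. Phys.* 9 (2007), 145. Equation numbers refer to arXiv:physics/0701080.
10. R. Liu, H. Zhu, H. Guo, M. Bonnet and S. Veerapaneni, Shape optimization of slip-driven axisymmetric microswimmers, arXiv:2405.00656.
11. P. Maremonti and R. Russo, On the maximum modulus theorem for the Stokes system, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 21 (1994), 629–643.
12. S. Mayboroda and V. Maz'ya, Boundedness of the gradient of a solution and Wiener test of order one for the biharmonic equation, *Invent. Math.* 175 (2009), 287–334.
13. C. Miranda, Formule di maggiorazione e teorema di esistenza per le funzioni biarmoniche di due variabili, *Giorn. Mat. Battaglini* 78 (1948), 97–118.
14. B. Nasouri, A. Vilfan and R. Golestanian, Minimum dissipation theorem for microswimmers, *Phys. Rev. Lett.* 126 (2021), 034503.
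15. L. E. Payne and W. H. Pell, The Stokes flow problem for a class of axially symmetric bodies, *J. Fluid Mech.* 7 (1960), 529–549.
16. H. A. Stone and A. D. T. Samuel, Propulsion of microorganisms by surface distortions, *Phys. Rev. Lett.* 77 (1996), 4102–4104.
17. A. Vilfan, Optimal shapes of surface slip driven self-propelled microswimmers, *Phys. Rev. Lett.* 109 (2012), 128105.
18. S. Yao and J. G. Santiago, Porous glass electroosmotic pumps: theory, *J. Colloid Interface Sci.* 268 (2003), 133–142.

## Appendix A. Auxiliary proofs

*Proof of Lemma 3.7.* Suppose the lemma fails. The statement is invariant under dilations, axial translations, rotations about the axis and positive multiples of $v$. We therefore obtain positive functions $v_i$ with
$$0\le r^2\Delta v_i\le v_i/i,\qquad v_i(\boldsymbol e_x)=1,\qquad|\nabla v_i(\boldsymbol e_x)|>1 .$$

Harnack's inequality [6, Thm. 8.20] holds with a uniform constant on every ball whose radius is a small fixed fraction of its distance to the axis. A point with $|\boldsymbol x|\le R$ can be reached from $\boldsymbol e_x$ by a chain of at most $C_R+C|\log r|$ such balls. Thus $v_i\le C_R\,r^{-N}$ on $\{|\boldsymbol x|\le R\}$, for some absolute $N>0$.

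Each $v_i$ is subharmonic in $\mathbb R^3$. For every $p>0$, a nonnegative subharmonic function is bounded on a ball by a constant times its $L^p$ mean on the doubled ball [6, Thm. 9.20]. Take $p=1/N$. Since $1/r$ is locally integrable, the $v_i$ are locally uniformly bounded.

A subsequence then converges in $C^1_{\rm loc}$ off the axis to a nonnegative harmonic function that is bounded on bounded sets. A line is removable for such a function, so the limit is constant by Liouville's theorem. This contradicts $|\nabla v_i(\boldsymbol e_x)|>1$. ∎

*Proof of Lemma 4.2.* We first bound $\limsup F_0$ by the claimed limit. In case (a), this is immediate from (4.1). For the other cases, we use the fact that smooth, compactly supported, divergence-free fields equal to $\boldsymbol e_z$ near $K$ are dense in $\mathcal W(K)$. This follows from the density of solenoidal test fields in exterior Lipschitz domains [5, Sec. III.5]. In case (c), we add translates of such fields, whose supports are eventually disjoint.

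In case (b), take such a field $\boldsymbol w$ and one segment of $\Lambda$. Put the origin on the segment, and split vectors into parts parallel and perpendicular to it. Define the smooth field $\boldsymbol A$ by
$$\boldsymbol A(\boldsymbol x)\cdot\boldsymbol b=\int_0^1\det\big(\boldsymbol w(\boldsymbol x_\parallel+s\boldsymbol x_\perp)-\boldsymbol e_z,\ \boldsymbol x_\perp,\ \boldsymbol b_\parallel+s\boldsymbol b_\perp\big)\,ds\qquad(\boldsymbol b\in\mathbb R^3).$$
The homotopy formula of the Poincaré lemma gives $\nabla\times\boldsymbol A=\boldsymbol w-\boldsymbol e_z$. Also, $\boldsymbol A=O(|\boldsymbol x_\perp|)$.

Let $\chi_t$ be the product of two cutoffs. The first is a fixed compactly supported function of $\boldsymbol x_\parallel$, equal to 1 near the segment. The second is a fixed smooth function of $\log|\boldsymbol x_\perp|/\log t$, equal to 1 for $|\boldsymbol x_\perp|\le t^2$ and to 0 for $|\boldsymbol x_\perp|\ge t$. Then
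$$\|\nabla^2(\chi_t\boldsymbol A)\|_{L^2}^2=O(1/|\log t|)\qquad(t\downarrow0).$$
The field $\boldsymbol w-\nabla\times(\chi_t\boldsymbol A)$ equals $\boldsymbol e_z$ near the segment. For small $t$ it still equals $\boldsymbol e_z$ near $K$, because $\boldsymbol A$ vanishes at points close to both $K$ and the line. Treating the segments one at a time gives a field that is admissible for all large $i$, with an arbitrarily small change of energy. This proves the upper bound.

The towing flows of $K_i$ are therefore bounded in energy. In cases (a) and (b), every weak limit belongs to $\mathcal W(K)$ and has energy at most $\liminf F_0(K_i)\le F_0(K)$. By uniqueness in (4.1), it is the towing flow of $K$, and the drags converge.

In case (c), take weak limits in the frame of each body. The sum of their energies is at most the lower limit of the total energy, so the same argument applies to each.

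Finally, near $\Sigma$ the flows solve the Stokes equations in a fixed smooth domain, with constant boundary values and bounded $H^1$ norms. Local boundary regularity [5, Sec. IV.5] bounds them in $C^2$ near $\Sigma$. They thus converge in $C^1$ there, and $T_\Sigma$ converges. ∎
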